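# Local lower bounds for MAP-MRF inference beyond the Sherali-Adams hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing algorithms for MAP-MRF inference obtain lower bounds from linear programming relaxations, which can be tightened by adding larger factors. We show that tightening does not account for all lower bounds that can be computed locally. For every $\epsilon>0$ there is a rule of constant radius that gives a valid lower bound on all finite Ising models. On a suitable sequence of bounded-degree models it proves that a fraction $1/2-\epsilon$ of the edge weight must be violated. On the same models, no relaxation with factors of size at most $n^{c}$ proves more than a fraction $\epsilon$, where $n$ is the number of nodes and $c=c(\epsilon)>0$. This is the largest possible gap. We also show that every computably enumerable family of valid local rules is beaten by the same margin on some sequence of models. The models are artificial and the constants are very large. The proofs combine the theorem MIP\*=RE with a stability property of Kazhdan groups.

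## 1 Introduction

MAP-MRF inference asks for a labeling that minimizes a sum of terms, each depending on a few discrete variables. The problem is NP-hard, so solvers often return a lower bound together with a labeling. The bound usually comes from a linear programming (LP) relaxation. Werner [21] described a family of such relaxations, indexed by a set of factors and a set of nested pairs among them. Kolmogorov and Schoenemann [12] extended the TRW-S algorithm [11] to this family. When the bound is too weak, one adds larger factors and resumes message passing.

Much of the appeal of message passing is that its operations are local. We ask whether the LP is essential for a local computation. Suppose that each node inspects a neighborhood of fixed radius and outputs a number. The only requirement is that the sum of the outputs never exceeds the true minimum. Can every such bound be matched, up to a small error per node, by tightening with factors of bounded size? The answer is positive on grids and on graphs of large girth (Remark 1). A positive answer in general would mean that the relaxations of [21, 12] exhaust local inference.

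**Contributions** We show that the answer is negative, already for Ising models of bounded degree. If $W$ is the total edge weight, then every relaxation and the true minimum lie between $0$ and $W/2$. For every $\epsilon>0$ we prove the following.

- There is a valid local bound, and a sequence of models on which it gives at least $(1/2-\epsilon)W$, while all relaxations with factors of size at most $n^{c(\epsilon)}$ give at most $\epsilon W$ (Theorem 4.2). The factors need not be connected or have small diameter.
- No other effective hierarchy of local bounds is complete. For any algorithm that lists valid local bounds, there is a valid local bound and a sequence of models on which it eventually beats each listed bound by the same margin (Theorem 4.4).

The models are built on products of two graphs. Labelings of finite products obey the inequalities of finite-dimensional quantum strategies, whereas the LP can imitate infinite-dimensional commuting strategies. These two classes differ [10]. The difficulty is that a local rule must stay valid on models that resemble a product at most nodes but have defects. We handle defects by adding light edges that carry the structure of a group with Kazhdan's property (T).

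**Related work** Methods for choosing additional factors include [19, 15]. Graph covers explain why ordinary message passing cannot improve on the basic LP [18]. Yoshida [22] showed that the basic LP gives the best worst-case approximation among constant-time algorithms. Its worst-case gaps also persist in the Sherali-Adams hierarchy [5, 8]. These results compare worst-case guarantees, while we compare bounds on the same instance.

Our question is related to the Aldous-Lyons conjecture [1], which was refuted in [4] by adapting the proof of MIP\*=RE. We need a more specific phenomenon: the model must have finite approximations, while one of its invariant random labelings has none. We use MIP\*=RE as a black box.

Several tools are borrowed. The decomposition into expanders in Appendix B is due to Kun [13], and the repair of approximate automorphisms is due to Kun and Thom [14]. We prove the versions that we need. The parity encoding in Appendix A follows Håstad [9] and, for entangled players, Taller and Vidick [20]. The use of local Gaussian distributions follows [5].

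We also recall a 2026 preprint of Alekseev and Thom [2] with a closely related stability theorem, and 2026 announcements of non-sofic groups and actions by OpenAI and by Kun and Thom. We have not checked these and do not use them. A non-sofic action of a residually finite group would give some unquantified gap against factors of bounded diameter. The maximal gap, the polynomial factor size and Theorem 4.4 are, to our knowledge, new.

## 2 Background and notation

A *model* is a finite simple graph $(V,E)$ with $n$ nodes and non-zero rational couplings $w_{uv}$. The function to be minimized is

$$f(\boldsymbol x)=\sum_{uv\in E}\theta_{uv}(x_u,x_v),\qquad \theta_{uv}(x_u,x_v)=\tfrac12\big(|w_{uv}|-w_{uv}x_ux_v\big),\qquad \boldsymbol x\in\{-1,1\}^V. \tag{1}$$

Thus $f$ is the weight of the violated edges. Put $W=\sum|w_{uv}|$. A uniformly random labeling shows that $0\le\min f\le W/2$.

**Relaxations** Choose a set of factors $\mathcal F\supseteq E$ and a set $J$ of pairs $(A,B)$ of factors with $B\subset A$. The local polytope $\mathcal L(J)$ consists of the families $(\mu_A)_{A\in\mathcal F}$ of distributions in which $\mu_B$ is the marginal of $\mu_A$ for all $(A,B)\in J$. The relaxation is

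$$\min_{\boldsymbol\mu\in\mathcal L(J)}\ \sum_{uv\in E}\mathbb E_{\mu_{uv}}\theta_{uv}. \tag{2}$$

Let $\mathrm{LP}_k$ be its value when we take all factors of size at most $k$ and all nested pairs. This is the Sherali-Adams relaxation. It dominates every other choice with factors of size at most $k$. Hence it dominates every bound that TRW-S, min-sum diffusion or subgradient ascent can reach with such factors.

**Local bounds** The *$R$-ball* $B_R(v)$ is the weighted graph induced by the nodes within $R$ edges of $v$, rooted at $v$.

**Definition 2.1.** *A* local rule *is a radius $R$ and a computable rational-valued function $\varphi$ on isomorphism classes of $R$-balls. Its value on a model is $\Phi=\sum_v\varphi(B_R(v))$. The rule is* valid *if $\Phi\le\min f$ for every model.*

For example, run a fixed number of symmetric parallel message updates on all factors of bounded diameter. Sharing the minimum of each reparameterized factor equally among its nodes gives a valid rule.

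**Remark 1** On a grid, a randomly shifted partition into $r\times r$ blocks cuts weight $W/r$ on average. So $\mathrm{LP}_{r^2}\ge\min f-W/r$. If a model has girth greater than $2R+1$, consider its double cover with edges joining $(u,\sigma)$ to $(v,\sigma\operatorname{sign}w_{uv})$ and couplings $w_{uv}$. The cover has the same $R$-balls and has minimum $0$. So every valid rule of radius $R$ has $\Phi\le0\le \mathrm{LP}_2$.

**Groups** Let $F=F_m$ be the group generated by $m$ involutions with no other relations. Its elements are the *reduced* words, in which no letter appears twice in a row. It is residually finite. An *$F$-set* is a non-empty finite set with $m$ involutions, which may have fixed points.

Elements of a group algebra are written $H=\sum_g H_g\,g$. We put $H^*=\sum H_g\,g^{-1}$ and $\|H\|_1=\sum|H_g|$. If $X,Y$ are $F$-sets, then $F\times F$ acts on the *product* $X\times Y$. An element $H\in\mathbb Q[F\times F]$ therefore defines a matrix on $\mathbb R^{X\times Y}$.

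## 3 Construction of the bound

From now on $\varepsilon\in(0,1/100]$ is a fixed rational number. It will be chosen small in terms of the target accuracy $\epsilon$.

### 3.1 Stencils

**Definition 3.1.** *A* stencil *is an element $H\in\mathbb Q[F_m\times F_m]$, for some $m$, with $H^*=H$, $H_1=0$ and $\|H\|_1=1$. It is* small *if all its eigenvalues on all products are at most $\varepsilon$. It is* large *if it has an eigenvalue greater than $1-\varepsilon$ on $Q\times Q$ for some finite quotient group $Q$ of $F$.*

The next statement is all that we need from quantum complexity. We derive it in Appendix A.

**Proposition 3.2.** *Suppose that an algorithm, which may run forever, accepts no large stencil. Then there is a small stencil that it does not accept.*

### 3.2 Models

A *host* is a group $\Gamma$ with property (T), generated by a finite set $S$ of involutions. We require $S$ to contain elements $a_1,\dots,a_m$ that freely generate a copy of $F$. Property (T) will enter only through identity (8). We use two hosts, and write $E_{ij}(\cdot)$ for elementary matrices.

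1. The group $\Gamma=GL_3(\mathbb Z)$ has property (T) [3]. It is generated by the involutions $d_i$ and $d_iE_{ij}(1)$, where $d_i$ changes the sign of coordinate $i$. We add the involutions
$$a_k=\begin{pmatrix}4k&1-16k^2\\1&-4k\end{pmatrix}\oplus(1),\qquad k=1,\dots,m.$$
The first block acts on the projective line as $z\mapsto4k+1/(z-4k)$. It maps the exterior of $[4k-1,4k+1]$ into that interval. The intervals are disjoint, so every non-empty reduced word moves the point $0$. Hence the $a_k$ generate $F$.

2. The group $\Gamma=EL_3(\mathbb F_2[F])$ generated by elementary matrices over the group ring has property (T), since this ring is finitely generated [6]. If $u_1,\dots,u_m$ generate $F$, then $\Gamma$ is generated by the involutions $E_{ij}(1)$ and $E_{ij}(u_k)$. We add $a_k=\operatorname{diag}(u_k,u_k^{-1},1)=\operatorname{diag}(u_k,u_k,1)$, which lies in $\Gamma$ by Whitehead's lemma.

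Let $G=\Gamma\times F$, and call the generators of the second factor $b_1,\dots,b_m$. A stencil $H$ is then an element of $\mathbb Q[G]$. Perturb its coefficients on the generators $S\cup\{b_1,\dots,b_m\}$ so that each of them is non-zero and differs from every other coefficient. We can compute such a perturbation $\tilde H$ with $\|\tilde H-H\|_1\le\varepsilon$.

The *template* is the infinite weighted graph on $G$ in which $v$ and $gv$ are joined with coupling $2\tilde H_g$. Right translations are automorphisms, so all its $R$-balls are isomorphic. We denote this ball by $B_R^\circ$.

The same recipe gives a model on any finite quotient of $G$, provided that the quotient map is injective on a large enough finite set. For these *quotient models*,

$$f(\boldsymbol x)=\sum_v f_v(\boldsymbol x),\qquad f_v(\boldsymbol x)=\tfrac12\sum_g\big(|\tilde H_g|-\tilde H_g\,x_vx_{gv}\big),\qquad |W-n|\le\varepsilon n. \tag{3}$$

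Replacing $\tilde H$ by $H$ changes $f_v$ by at most $\varepsilon$. The degree and the set of couplings do not depend on the quotient. If a sequence of quotient maps is eventually injective on every finite set, then for each $R$ all $R$-balls are eventually isomorphic to $B_R^\circ$.

### 3.3 The local rule

A small stencil is controlled on exact products by definition. The following theorem extends this control to structures with defects; its proof occupies Appendix B. An element $g\in F\times F$ acts here through its reduced word in the $a_k$, multiplied by its reduced word in the $b_k$.

**Theorem 3.3.** *For every host and every small stencil $H$ there are $r_0$ and $\delta\in(0,\varepsilon]$ with the following property. Let $V$ be a set of $n$ points with one involution for each generator of $G$. Suppose that all but $\delta n$ points are fixed by every word of length at most $r_0$ that is trivial in $G$. Then*

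$$\sum_g H_g\sum_v x_vx_{gv}\le2\varepsilon n\qquad\forall\,\boldsymbol x\in\{-1,1\}^V. \tag{4}$$

Take $\delta$ rational. Choose $R$ larger than $r_0$ and than the word length of every element in the support of $\tilde H$.

---
**Algorithm 1** Local bound for a small stencil

1: **for each** $v\in V$ **do** in parallel
2: &emsp; if $B_R(v)$ is isomorphic to $B_R^\circ$, set $\varphi_v:=1/2-3\varepsilon$
3: &emsp; otherwise set $\varphi_v:=-1/\delta$
4: **end for**
5: return $\Phi=\sum_v\varphi_v$

---

**Theorem 3.4.** *Algorithm 1 is a valid local rule.*

*Proof.* Take any model, and call the nodes of step 2 *regular*. If more than $\delta n$ nodes are not regular, then $\Phi<0\le\min f$. So assume that at most $\delta n$ are not regular.

For a generator $s$, consider the edges with coupling $2\tilde H_s$ that share no endpoint with another such edge. Let $s$ exchange the endpoints of each of them and fix all other nodes. This defines an involution of $V$.

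Let $v$ be regular. The couplings identify the generators, so a word of length less than $R$ takes $v$ to the node that corresponds to this word in $B_R^\circ$. Therefore Theorem 3.3 applies. Moreover, half of the cost of the edges at $v$ is exactly $f_v(\boldsymbol x)$ from (3).

All edge costs are non-negative, and $\frac12(1-\sum_gH_gx_vx_{gv})\le1$ for every node. Hence

$$f(\boldsymbol x)\ge\sum_{v\text{ regular}}f_v(\boldsymbol x)\ge\tfrac12\Big(n-\sum_gH_g\sum_vx_vx_{gv}\Big)-\varepsilon n-\delta n\ge\big(\tfrac12-3\varepsilon\big)n\ge\Phi. \tag{5}$$

□

**Remark 2** The rule takes only two values, so $\Phi/n$ can be estimated to any fixed accuracy from a constant number of sampled nodes. Changing $o(n)$ edges of a quotient model changes $\Phi$ by $o(n)$.

## 4 Comparison with other bounds

Both comparisons use the following form of Gaussian rounding.

**Lemma 4.1.** *Suppose that for each $g$ in the support of $H$, the pair $(x_v,x_{gv})$ consists of the signs of two jointly Gaussian standard variables with correlation $K_g$. If $\sum_gH_gK_g\ge1-3\varepsilon$, then $\mathbb E f_v\le2\sqrt\varepsilon$, where the expectation is taken term by term.*

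*Proof.* Gaussians with correlation $K$ have different signs with probability $\frac1\pi\arccos K\le\sqrt{(1-K)/2}$. Since $\|H\|_1=1$, concavity gives

$$\mathbb Ef_v\le\varepsilon+\sum_g|H_g|\sqrt{\frac{1-\operatorname{sign}(H_g)K_g}2}\le\varepsilon+\sqrt{3\varepsilon/2}\le2\sqrt\varepsilon.\qquad\square$$

Given $\epsilon>0$, we choose $\varepsilon$ so that

$$\frac{2\sqrt\varepsilon}{1-\varepsilon}\le\epsilon,\qquad\frac{1/2-3\varepsilon}{1+\varepsilon}\ge\frac12-\epsilon. \tag{6}$$

### 4.1 LP relaxations

**Theorem 4.2.** *For every $\epsilon>0$ there are $c>0$, a valid local rule, and a sequence of models with $n\to\infty$ on which*

$$\Phi\ge(\tfrac12-\epsilon)W\qquad\text{and}\qquad \mathrm{LP}_k\le\epsilon W\quad\text{for all }2\le k\le n^c.$$

*The models have bounded degree, and their couplings come from a fixed finite set.*

We need to transfer a representation of $F$ to small subsets of a finite $F$-set. This is done by the next lemma, which is proved in Appendix C.

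**Lemma 4.3.** *Let $0<\eta<1$ and $t=1-\eta$, and let $L$ be sufficiently large in terms of $\eta$. Let $\rho$ be a unitary representation of $F$. Let $X$ be an $F$-set in which no reduced word of length between $1$ and $2L$ fixes a point. Define*

$$A(u,u')=\begin{cases}I&\text{if }u=u',\\ t^{|w|}\rho(w)/(1+\eta)&\text{if }u=wu'\text{ for a reduced word with }1\le|w|\le L,\\0&\text{otherwise.}\end{cases}$$

*Then the block matrix $(A(u,u'))_{u,u'\in X_1}$ is positive semidefinite whenever $|X_1|\le t^{-L/5}$.*

*Proof of Theorem 4.2.* The universal norm of an element of a group algebra is the supremum of its norms over all unitary representations. For a finitely presented group and rational coefficients, one can compute upper bounds converging to it [7].

Consider the algorithm that accepts $H$ once such a bound for $1+H$ falls below $2-\varepsilon$. It accepts no large stencil. By Proposition 3.2 it fails to accept some small stencil $H$. Since $1+H$ is positive semidefinite in every representation, there are a unitary representation $\rho$ of $F\times F$ and a unit vector $\xi$ with

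$$\langle\xi,\rho(H)\xi\rangle\ge1-2\varepsilon. \tag{7}$$

Take the first host. For a prime $p$, reduce $\Gamma$ modulo $p$, and map $b_k$ to $a_k$ modulo $p$ in the second factor. This gives a quotient $V=X\times Y$ of $G$ with $n\le p^{18}$. These maps are eventually injective on every finite set. So for large $p$ Algorithm 1 returns $(1/2-3\varepsilon)n$.

The entries of a product of $j$ matrices $a_k$ are at most $C^j$ in absolute value, for a constant $C$. Thus $X$ and $Y$ satisfy the hypothesis of Lemma 4.3 with $L=\lfloor c_1\log p\rfloor$, for a constant $c_1>0$.

Apply the lemma to $X$ with $\rho(\cdot,1)$ and to $Y$ with $\rho(1,\cdot)$. Call the resulting kernels $A$ and $A'$, and put

$$K\big((u,y),(u',y')\big)=\operatorname{Re}\,\langle\xi,A(u,u')A'(y,y')\xi\rangle.$$

Take a subset of $V$ of size at most $t^{-L/5}$, with projections $X_1$ and $Y_1$. The two block matrices act on $\mathbb C^{X_1}\otimes\mathbb C^{Y_1}\otimes\mathcal H$, where $\mathcal H$ is the space of $\rho$. They are positive semidefinite, and they commute because their blocks commute. Hence their product is positive semidefinite, and so is $K$ on the chosen subset. The diagonal entries of $K$ equal $1$.

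On each such subset, take the signs of a centered Gaussian vector with covariance $K$. These distributions are consistent under marginalization, so they are feasible for (2).

For $g$ in the support of $H$, the correlation $K_g=K(gv,v)$ equals $\operatorname{Re}\langle\xi,\rho(g)\xi\rangle$ times a factor between $t^{|g|}(1+\eta)^{-2}$ and $1$. Fix $\eta$ so that all these factors are at least $1-\varepsilon$. Then $\sum H_gK_g\ge1-3\varepsilon$ by (7). Lemma 4.1 gives $\mathrm{LP}_k\le2\sqrt\varepsilon\,n$ for $k\le t^{-L/5}$.

Finally, $t^{-L/5}\ge n^c$ for some $c>0$ and all large $p$. The theorem follows from (3) and (6). □

**Remark 3** Extend $g\mapsto\operatorname{Re}\langle\xi,\rho(g)\xi\rangle$ by zero to $G$. The result is positive definite, so it defines an invariant Gaussian field on the template. Its signs satisfy $\mathbb Ef_v\le2\sqrt\varepsilon<1/2-3\varepsilon$. By (5), this random labeled graph is not a local limit of finite labeled graphs. This gives another derivation of the failure of the Aldous-Lyons conjecture [4].

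### 4.2 Arbitrary hierarchies of local bounds

One could try to close the gap by adding new kinds of valid inequalities. No effective list of local rules achieves this.

**Theorem 4.4.** *Suppose that an algorithm lists valid local rules, and let $\epsilon>0$. There are a valid local rule and a sequence of models with $n\to\infty$ such that:*

*(a) this rule has value at least $(1/2-\epsilon)W$ on every model of the sequence;*

*(b) each listed rule has value at most $\epsilon W$ on all but finitely many of them.*

*The models have bounded degree, and their couplings come from a fixed finite set.*

*Proof.* Take the second host. Its word problem is solvable, so the balls $B_R^\circ$ can be computed from $H$. Consider the algorithm that accepts $H$ once it finds a listed rule $(R,\psi)$ with $\psi(B_R^\circ)>2\sqrt\varepsilon$. We show that it accepts no large stencil.

A finite quotient $Q$ of $F$ gives the quotient $G_Q=EL_3(\mathbb F_2[Q])\times Q$ of $G$. Under the action of $F\times F$, it is a disjoint union of copies of $Q\times Q$. Since $F$ is residually finite, the map $G\to G_Q$ can be made injective on any given finite set.

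Let $H$ be large, and let $(R,\psi)$ be listed. An eigenvalue on $Q\times Q$ persists when the kernel of $F\to Q$ is made smaller. So we can choose $Q$ such that all $R$-balls of $G_Q$ are isomorphic to $B_R^\circ$, and $\langle\xi,H\xi\rangle>1-\varepsilon$ for a unit vector $\xi\in\mathbb R^{Q\times Q}$.

Take a Gaussian vector on $Q\times Q$ with covariance $K(v,v')=\langle v^{-1}\xi,v'^{-1}\xi\rangle$. Then $K(gv,v)=\langle\xi,g\xi\rangle$. Use its signs on each copy of $Q\times Q$ in $G_Q$. Lemma 4.1 gives $\min f\le2\sqrt\varepsilon\,n$. Validity of $\psi$ now implies $\psi(B_R^\circ)\le2\sqrt\varepsilon$, as claimed.

By Proposition 3.2, some small stencil is not accepted. Take its models on a sequence of quotients $G_Q$ that is eventually injective on every finite set. Each listed rule eventually has value $n\psi(B_R^\circ)\le2\sqrt\varepsilon\,n$. Algorithm 1 eventually has value $(1/2-3\varepsilon)n$. Drop finitely many initial models and apply (3) and (6). □

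## 5 Conclusions

We have shown that a valid lower bound of constant radius can be nearly exact on models where relaxations with factors of size $n^c$, for some $c>0$, are nearly useless. Such a bound exploits the fact that the model is finite, which locally consistent marginals fail to express. We have also shown that no algorithm can list enough valid local rules to match all the others.

These are statements about the limits of tightening, and Algorithm 1 is not a practical solver. Its radius and the degrees of the models are very large, and it relies on light edges with a special structure.

Two questions remain open. The first is whether a similar gap occurs on models that arise in applications. The second concerns semidefinite relaxations. A global eigenvalue bound also certifies our models, and we do not know whether a valid local rule can beat every fixed level of the sum-of-squares hierarchy.

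## Appendix A: proof of proposition 3.2

In a two-player game, a referee draws a pair of questions from a rational distribution on a finite set. Each player sees one question and answers from a finite set $\Sigma$. A predicate of the questions and answers determines whether they win. A *strategy* consists of a unit vector in a tensor product of two finite-dimensional Hilbert spaces, and a measurement on the corresponding space for each player and question. The *value* is the supremum of the winning probability. It is the same for general and for projective measurements.

Call $(p,i,q,j)$ *forbidden* if the questions $(p,q)$ have positive probability and the answers $(i,j)$ lose. We use three known results.

- **(A1)** [10] There is a computable map from Turing machines $M$ to games with the following properties. If $M$ does not halt, the value is at most $1/2$. If $M$ halts, there is a perfect synchronous strategy. That is, there are projective measurements $(\Pi_{p,i})_i$ on one non-zero finite-dimensional space with $\Pi_{p,i}\Pi_{q,j}=0$ for all forbidden quadruples.
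- **(A2)** [23] If a game has value less than $1$, then the value of its $N$-fold parallel repetition tends to $0$.
- **(A3)** [16] Every unitary representation of a free group is weakly contained in the direct sum of its representations with finite image.

Property (A3) passes to $F$ by inducing from its free subgroup of index two. Weak containment is preserved by outer tensor products. So if a self-adjoint element of $\mathbb Q[F\times F]$ has an eigenvalue above some threshold in a tensor product of finite-dimensional representations, it has one above that threshold on some $Q\times Q$.

**Agreement games** Modify the game in (A1) as follows. The first player may also be asked a forbidden quadruple $c=(p,i,q,j)$, and then answers "left", "right" or "neither". There are three kinds of tests:

- on questions $(p,p)$, the answers must be equal;
- on $(c,p)$, the first answer is "left" if and only if the second is $i$;
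- on $(c,q)$, the first answer is "right" if and only if the second is $j$.

The referee draws one of these question pairs uniformly and applies all tests attached to it. We use one answer set for all questions, giving some answers several names if necessary.

If $M$ halts, the new game has a perfect projective strategy. Use a maximally entangled vector. The first player measures $(\Pi_{p,i})_i$ on question $p$, and $(\Pi_{p,i},\Pi_{q,j},I-\Pi_{p,i}-\Pi_{q,j})$ on question $c$. The second player uses the transposed projections.

If $M$ does not halt, the value is less than $1$. Otherwise, take projective strategies $(\xi,P,P')$ whose winning probability tends to $1$. The tests imply

$$P_{p,i}\xi-P'_{p,i}\xi\to0,\qquad P_{c,\rm left}\xi-P'_{p,i}\xi\to0,\qquad P_{c,\rm right}\xi-P'_{q,j}\xi\to0.$$

Since $P_{c,\rm left}P_{c,\rm right}=0$, we get $\langle P_{p,i}\xi,P'_{q,j}\xi\rangle\to0$ for every forbidden quadruple. The original game would then have value $1$.

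Now take the $N$-fold parallel repetition, and denote its answer set by $\Sigma$. On each question pair, its winning condition has the form $\pi(i)=\pi'(j)$ for two maps $\pi,\pi'$ that depend on the pair.

**Encoding in the group** Let $F$ have a generator $u_{p,i}$ for every question $p$ and answer $i$. For $D\subseteq\Sigma$, let $u_{p,D}$ be the product of the $u_{p,i}$ with $i\in D$, in a fixed order. Let $F_p$ be the subgroup generated by the $u_{p,i}$, and let $N_p$ be the kernel of $F_p\to(\mathbb Z/2)^\Sigma$. It has finite index in $F_p$, so we can compute a finite generating set for it.

The *constraints* are the following signed elements of $F\times F$:

(i) $(w,1)$ and $(1,w)$, for the generators $w$ of each $N_p$;

(ii) $-(u_{p,\Sigma},1)$, for each $p$;

(iii) $(u_{p,\pi^{-1}(z)},\,u_{q,\pi'^{-1}(z)})$, for each question pair $(p,q)$ of the game and each value $z$.

For a signed element $g$, put $\ell(g)=(2-g-g^{-1})/4=(1-g)^*(1-g)/4$. Let $L_0$ be the average of $\ell$ over the constraints, and let

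$$L_1=\frac1{2|\Sigma|}\,\mathbb E_{(p,q)}\sum_{i\in\Sigma}\big(\ell(u_{p,i},1)+\ell(1,u_{q,i})\big).$$

For an integer $k>|\Sigma|$, define

$$\beta=\frac{\varepsilon}{4k},\qquad L=(1-|\Sigma|\beta)L_0+|\Sigma|\beta L_1,\qquad H'=(1-L)^k.$$

The element $1-L$ is a convex combination of elements $(2+g+g^{-1})/4$. Hence $H'$ is self-adjoint, is positive semidefinite in every representation, and has $\|H'\|_1\le1$. In particular $H'_1\ge0$.

**Lemma A.1.** *If $M$ halts, then for all $N,k$ the element $H'$ has an eigenvalue greater than $1-\varepsilon/2$ on some $Q\times Q$.*

*Proof.* Take a perfect projective strategy $(\xi,P,P')$. Represent $u_{p,i}$ by $I-2P_{p,i}$ in the first factor and by $I-2P'_{p,i}$ in the second. All constraints fix $\xi$, and $L_1$ acts as the scalar $1/|\Sigma|$. So $\langle\xi,L\xi\rangle=\beta$. Convexity gives $\langle\xi,H'\xi\rangle\ge(1-\beta)^k\ge1-\varepsilon/4$. Now apply (A3). □

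**Lemma A.2.** *If $M$ does not halt, then for some $N,k$ all eigenvalues of $H'$ on all products are at most $\varepsilon/2$.*

*Proof.* Choose $t$ with $e^{-t\varepsilon/4}\le\varepsilon/2$. By (A2), choose $N$ so that the value of the game is below $1/t^2$. It suffices to show that for some $k$ we have $L\succeq t\beta$ on all products.

Suppose not. Then for every $k$ some unit vector on some product has $\langle\xi,L\xi\rangle<t\beta$. Pass to a subsequence on which $\langle\xi,g\xi\rangle$ converges for every $g$. The limit is a positive definite function, so it comes from a unit vector $\xi$ in a unitary representation. This vector satisfies $\langle\xi,L_0\xi\rangle=0$ and $|\Sigma|\langle\xi,L_1\xi\rangle\le t$. In particular, all constraints fix it.

For $D\subseteq\Sigma$, let $C_{p,D}=\prod_i(1\mp u_{p,i})/2$ in the fixed order, with the minus sign for $i\in D$. We have $\sum_DC_{p,D}^*C_{p,D}=1$, so these elements define a measurement in every representation. Let each player measure a set in this way and answer with a uniformly random member, or arbitrarily if the set is empty. The winning probability is the expectation of a fixed element of $\mathbb Q[F\times F]$. Hence in the limit it is still at most the value of the game.

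We now compute this probability in the limit. Fix a question pair $(p,q)$. By (i), the normal subgroup $N_p\times N_q$ of $F_p\times F_q$ acts trivially on the span of $(F_p\times F_q)\xi$. On this space the generators are commuting involutions. The measured sets $D,D'$ record which of them have eigenvalue $-1$.

By (ii), $|D|$ is odd. By (iii), $|D\cap\pi^{-1}(z)|$ and $|D'\cap\pi'^{-1}(z)|$ have the same parity for every $z$. For some $z$ both are odd, so $D\times D'$ contains a winning pair. Also $\mathbb E(|D|+|D'|)/2=|\Sigma|\langle\xi,L_1\xi\rangle\le t$. The players therefore win with probability at least

$$\mathbb E\frac1{|D||D'|}\ge\mathbb E\Big(\frac{|D|+|D'|}2\Big)^{-2}\ge\frac1{t^2},$$

which is a contradiction. □

**Reduction from the halting problem** Suppose that an algorithm accepts all small stencils and no large one. Given $M$, examine all pairs $N,k$ in parallel. Accept $M$ if for some pair one of the following holds:

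- $\|H'\|_1\le1-\varepsilon/2$;
- $\|H'\|_1>1-\varepsilon/2$, $H'_1\le\varepsilon/2$, and the algorithm accepts the stencil $H=(H'-H'_1)/\|H'-H'_1\|_1$.

In the second case the denominator lies in $(1-\varepsilon,1]$.

If $M$ halts, Lemma A.1 excludes the first case and shows that $H$ is large in the second. So $M$ is not accepted.

If $M$ does not halt, take the pair from Lemma A.2. The number $H'_1$ is a diagonal entry of $H'$ on $Q\times Q$ for a suitable quotient $Q$, so $H'_1\le\varepsilon/2$. Either the first case holds, or $H$ is small. So $M$ is accepted.

We have enumerated the machines that do not halt, which is impossible. □

## Appendix B: proof of theorem 3.3

We cut $V$ into expanding pieces for the generators in $S$. We then show that the $b_k$ act exactly on classes of approximate isomorphisms between pieces. This produces exact products that cover most of $V$.

Put $d=|S|$. An *$S$-set* is a finite set with an involution for each $s\in S$. For a subset $U$, let $\partial U$ be the number of *boundary pairs* $(z,s)$ with $z\in U$ and $sz\notin U$. The boundary of an intersection or a difference of two sets is at most the sum of their boundaries.

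Let $\Lambda=\frac1{2d}\sum_{s\in S}(1-s)$. Ozawa [17] proved that property (T) is equivalent to the existence of $\kappa\in(0,1]$ and finitely many $h_i\in\mathbb R[\Gamma]$ with

$$\Lambda^2-\kappa\Lambda=\sum_ih_i^*h_i. \tag{8}$$

Write the $h_i$ as combinations of words. Choose $r_0\ge4$ at least twice the length of every word in the expansion of (8). Call a point of an $S$-set *good* if it is fixed by all words in $S$ of length at most $r_0$ that are trivial in $\Gamma$.

The two sides of (8) act identically on the indicator of a good point. Thus, for every function $h$ supported on good points,

$$\|\Lambda h\|^2\ge\kappa\,\mathcal E(h),\qquad\text{where }\ \mathcal E(h)=\langle h,\Lambda h\rangle=\frac1{4d}\sum_{z,s}(h(z)-h(sz))^2. \tag{9}$$

Call a point *$k$-deep* if all its images under words in $S$ of length at most $k$ are good. Put $K=18/\kappa^2$ and $\gamma=1/(4K)$.

**Lemma B.1.** *For every $\eta>0$ there is $k$ with the following property. For every set $U$ of $k$-deep points in an $S$-set, there is a set $U'$ with $|U\triangle U'|\le K\,\partial U$ and $\partial U'\le\eta\,\partial U$.*

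*Proof.* Let $h_j=(1-\Lambda)^j\mathbf 1_U$. For $j\le k$ this function is supported on good points. Since $0\preceq\Lambda\preceq1$, inequality (9) gives

$$\mathcal E(h_{j+1})\le\mathcal E(h_j)-\|\Lambda h_j\|^2\le(1-\kappa)\mathcal E(h_j),\qquad\|h_{j+1}-h_j\|^2\le\mathcal E(h_j).$$

Also $\mathcal E(h_0)=\partial U/(2d)$. Summing a geometric series yields $\|h_k-h_0\|^2\le4\mathcal E(h_0)/\kappa^2$. So the set $N=\{z:|h_k(z)-h_0(z)|\ge1/3\}$ has size at most $K\partial U$.

Let $U'=\{z:h_k(z)>\tau\}$, with $\tau$ uniform in $(1/3,2/3)$. Then $U\triangle U'\subseteq N$. A boundary pair of $U'$ either touches $N$ or is a boundary pair of $U$, so there are at most $(2dK+1)\partial U$ candidates. A candidate $(z,s)$ is a boundary pair with probability at most $3|h_k(z)-h_k(sz)|$. By Cauchy-Schwarz,

$$\mathbb E\,\partial U'\le3\sqrt{2(2dK+1)}\,(1-\kappa)^{k/2}\,\partial U.$$

This is at most $\eta\,\partial U$ for large $k$. □

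We will choose parameters in the following order: first $e\le\gamma/50$, then $\eta\le\gamma/36$, then $k$ from Lemma B.1, and finally $\delta$. Put $\zeta=\eta+(d+1)^k\delta$. It can be made arbitrarily small after $e$ is fixed. At most $\zeta n$ points of $V$ are not $k$-deep. Constants in $O(\cdot)$ depend only on the host and on $H$.

**Lemma B.2.** *All but $O(\zeta n)$ points of $V$ can be partitioned into* pieces *$P$ of $k$-deep points such that $\sum_P\partial P=O(\zeta n)$ and*

$$\partial A\ge\gamma|A|\qquad\text{whenever }A\subseteq P,\ |A|\le|P|/2. \tag{10}$$

*Proof.* Initially the $k$-deep points are *available*. While there is a non-empty set $U$ of available points with $\partial U\le\gamma|U|$, take a smallest one and apply Lemma B.1. Make the available points of $U'$ into a piece $P$, and remove them.

We have $\frac34|U|\le|P|\le\frac54|U|$. Every $A$ in (10) is smaller than $U$, so (10) follows from minimality.

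Consider the partition of $V$ into the pieces, the non-deep points, and the final available set $V'$. Any two points in different classes are separated by the set of non-deep points or by one of the sets $U'$. We have $\sum\partial U'\le\frac43\eta\gamma n$. So the total boundary of all classes is $O(\zeta n)$. The stopping condition gives $\gamma|V'|\le\partial V'=O(\zeta n)$. □

**Approximate isomorphisms** Put $\alpha=\gamma e/24$, and call a piece *clean* if $\partial P\le\alpha|P|$. Let $S$ act diagonally on $V\times V$. A pair of $k$-deep points is $k$-deep for this action.

A *match* from $P$ to $P'$ is the graph $U\subseteq P\times P'$ of a partial injection. Its error is

$$\operatorname{err}U=\partial U+(|P|-|U|)+(|P'|-|U|).$$

This is at least $\big||P|-|P'|\big|$, and inversion does not change it. It is also subadditive under composition. Indeed, if $U_2$ is a match from $P'$ to a third piece, then $\partial(U_2U)\le\partial U+\partial U_2$ and $|U_2U|\ge|U|+|U_2|-|P'|$.

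**Lemma B.3.** *Let $P,P'$ be clean, and consider the matches from $P$ to $P'$ of error at most $2e|P|$. Write $U_1\sim U_2$ if $|U_1\cap U_2|>|P|/2$.*

*(a) If $U_1\sim U_2$, then $|U_1\cap U_2|\ge(1-5e/\gamma)|P|$. The relation $\sim$ is an equivalence.*

*(b) Every class contains a match of error at most $e|P|$.*

*Proof.* (a) Let $A$ be the domain of $U_1\cap U_2$. Then $\partial A\le\partial U_1+\partial U_2\le4e|P|$. By (10), $\gamma|P\setminus A|\le\partial P+\partial A\le5e|P|$. Transitivity follows because $5e/\gamma\le1/10$.

(b) Take $U$ in the class, and note that $|P'|\le(1+2e)|P|$. Lemma B.1, applied in $V\times V$, gives a set $U'$ with $|U\triangle U'|\le2Ke|P|$ and $\partial U'\le2\eta e|P|$.

Let $U^\circ$ consist of the points of $U'$ that are alone in their row and in their column. We claim that $\partial U^\circ\le3\,\partial U'$. Let $(z,s)$ be a boundary pair of $U^\circ$ that is not a boundary pair of $U'$. Then $sz$ shares a row or column with another point $z'\in U'$. The point $sz'$ shares a row or column with $z$, so it is not in $U'$. Thus $(z',s)$ is a boundary pair of $U'$. Each such pair arises from at most two points $z$, which proves the claim.

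The set $U^*=U^\circ\cap(P\times P')$ is a match, and

$$\partial U^*\le\partial U^\circ+\partial P+\partial P'\le(6\eta e+3\alpha)|P|.$$

Each point of $U\triangle U'$ excludes at most two points of $U$ from $U^*$. Hence $|U\cap U^*|\ge(1-2e-4Ke)|P|\ge0.9|P|$.

In particular, the domain and the range of $U^*$ contain more than half of $P$ and of $P'$, respectively. Both have boundary at most $\partial U^*$. Applying (10) to their complements gives

$$\operatorname{err}U^*\le\Big(1+\frac2\gamma\Big)\partial U^*+\frac{\partial P+\partial P'}\gamma\le\frac{18\eta e+12\alpha}\gamma|P|\le e|P|.\qquad\square$$

**The action of the second factor** For $b\in\{b_1,\dots,b_m\}$, let $B_{PP'}=\{(v,bv):v\in V\}\cap(P\times P')$. Call two clean pieces, possibly equal, *$b$-linked* if

$$\operatorname{err}B_{PP'}\le\tfrac e2\min(|P|,|P'|).$$

This relation is symmetric. A piece has at most one $b$-linked partner, since $b$ must map more than half of it into the partner.

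**Lemma B.4.** *The pieces without a $b$-linked partner contain $O(\zeta n/e)$ points in total.*

*Proof.* Treat the points outside all pieces as one additional class. Split each piece $P$ according to the class containing $bv$. Since $r_0\ge4$, we have $bsv=sbv$ for all $s\in S$ at all but $\delta n$ points. By Lemma B.2, the total boundary of the resulting parts is therefore $O(\zeta n)$.

Let $\nu(P)$ be the class that receives the largest part. Inequality (10) applies to all other parts, so together they contain $O(\zeta n)$ points.

Apply this to both $v$ and $bv$. All but $O(\zeta n)$ points $v$ satisfy $v\in P$ and $bv\in P'$ for pieces with $\nu(P)=P'$ and $\nu(P')=P$. In particular, the pieces that belong to no such pair contain $O(\zeta n)$ points.

A boundary pair of $B_{PP'}$ comes from a boundary pair of $P$, from one of $P'$, or from a failure of commutation. So the errors of these pairs of pieces sum to $O(\zeta n)$.

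If such a pair violates the error condition, then $|P|\le(1+2/e)\operatorname{err}B_{PP'}$. If it satisfies the error condition but one piece is not clean, then $|P|\le2(\partial P+\partial P')/\alpha$. Summing these inequalities proves the lemma. □

**Constructing the products** Consider a connected component of the graph whose nodes are the clean pieces and whose edges are the links. Fix a piece $X$ in it. For each piece $P$ of the component, let $Y_P$ be the set of classes of matches from $X$ to $P$ of error at most $2e|X|$. In each class choose a representative of error at most $e|X|$. The identity match shows that $Y_X$ is non-empty.

Suppose that $P,P'$ are $b$-linked, and let $U$ be a representative in $Y_P$. Then

$$\operatorname{err}(B_{PP'}U)\le e|X|+\tfrac e2|P|\le2e|X|,$$

so $B_{PP'}U$ defines a class in $Y_{P'}$. Its representative $U_2$ agrees with $B_{PP'}U$ on more than half of $X$. Therefore $B_{P'P}U_2\sim U$. The maps between $Y_P$ and $Y_{P'}$ are thus mutually inverse. It follows that all sets $Y_P$ in the component have the same size $N\ge1$.

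Let $Y$ be the disjoint union of the $Y_P$. Each $b$ acts on $Y$ by these maps, and fixes $Y_P$ pointwise if $P$ has no $b$-linked partner. Each $a_j$ acts on $X$ as it does in $V$, except that it fixes the points that it would move out of $X$. Both $X$ and $Y$ are now $F$-sets.

Give each point of $X\times Y$ weight $1/N$. Define a partial map to $V$ by $\pi(v,[U])=U(v)$, using the chosen representatives. Let $Z$ be the disjoint union of these weighted products over all components. Denote the weights by $\lambda$, and put $\omega=e+\zeta/e$. Then:

1. Each $v\in V$ has $\lambda(\pi^{-1}(v))\le1$, because the $N$ matches into its piece are injective.
2. Both $Z$ and the domain of $\pi$ have weight $n+O(\omega n)$. Indeed, the clean pieces cover all but $O(\omega n)$ points, and every representative has error at most $e|X|$.
3. For each generator $s$ of $F\times F$, the identity $\pi(sz)=s\pi(z)$ holds, with both sides defined, outside a set of weight $O(\omega n)$. For $s=a_j$, it fails for at most $\operatorname{err}U$ points of $X$ per representative $U$. For $s=b_j$, use Lemma B.3(a) on linked pieces and Lemma B.4 on the others.

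The generators preserve $\lambda$, so property 3 extends to every $g$ in the support of $H$.

Given $\boldsymbol x$, put $\tilde x_z=x_{\pi(z)}$, and put $\tilde x_z=1$ where $\pi$ is undefined. Properties 1-3 give

$$\sum_gH_g\sum_vx_vx_{gv}=\sum_gH_g\sum_z\lambda(z)\,\tilde x_z\tilde x_{gz}+O(\omega n).$$

The weight is constant on each product, and $H$ is small. So the right-hand side is at most $\varepsilon\lambda(Z)+O(\omega n)=\varepsilon n+O(\omega n)$. Choosing $e$ and then $\zeta$ small enough gives (4). □

## Appendix C: proof of lemma 4.3

Whenever two points of $X_1$ are related by a reduced word of length at most $L$, this word is unique. Add the intermediate points of the corresponding path. The resulting set $X_0$ has size $M\le L|X_1|^2\le Lt^{-2L/5}$.

For a generator $s$, let $T_s$ be the compression of $s\otimes\rho(s)$ to $\mathbb C^{X_0}\otimes\mathcal H$, where $\mathcal H$ is the space of $\rho$. It is self-adjoint and satisfies $T_s^3=T_s$. For a reduced word $w$, let $T_w$ be the corresponding product. Define

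$$N(\tau)=\sum_{w\text{ reduced}}\tau^{|w|}T_w,\qquad0\le\tau\le t.$$

Distinct reduced words of length at most $L$ take a given point to distinct points. Hence at most $M^{\lceil j/L\rceil}$ reduced paths of length $j$ start at a given point and stay in $X_0$. By the Schur test, this number also bounds $\|\sum_{|w|=j}T_w\|$.

For large $L$ we have $Mt^L\le1/2$. The series then converges uniformly, and its terms of length greater than $L$ have total norm at most

$$\sum_{i\ge1}L\,t^{iL}M^{i+1}\le2LM^2t^L\le2L^3t^{L/5}\le\eta. \tag{11}$$

We next use a form of Ihara's identity. Let $N_s$ be the part of $N=N(\tau)$ that comes from words beginning with $s$. Then $N_s=\tau T_s(N-N_s)$ and $T_s^2N_s=N_s$. Multiplying $(I+\tau T_s)N_s=\tau T_sN$ by $I-\tau T_s$ gives

$$(1-\tau^2)N_s=(\tau T_s-\tau^2T_s^2)N.$$

Summing over $s$ and using $\sum_sN_s=N-I$, we obtain

$$\Big[(1-\tau^2)I-\sum_s(\tau T_s-\tau^2T_s^2)\Big]N(\tau)=(1-\tau^2)I.$$

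So the self-adjoint operator $N(\tau)$ is invertible for all $\tau\in[0,t]$. It is norm-continuous in $\tau$, and $N(0)=I$. Hence $N(t)\succeq0$.

By (11), $\sum_{|w|\le L}t^{|w|}T_w+\eta I\succeq0$. Dividing by $1+\eta$ and restricting to $X_1$ gives the block matrix in the lemma. □
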